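\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\1}{\mathbf{1}}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}

\title{Which Learning Algorithms Are Risk Averse?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An algorithm built to maximize expected reward may favor one of two equally good actions because of its variance. This is known for $\varepsilon$-Greedy when one action is riskless. We prove it for a general class of algorithms and all sub-Gaussian rewards. Suppose that the choice between the two best actions depends only on the $z$-statistic for their difference and on their past shares. Under mild conditions, the algorithm either ignores the $z$-statistic at equal shares or is strictly risk averse. In the second case, an action's share has a limit law that depends on the rewards only through the ratio of the variances, and it strictly decreases in the action's relative variance. The class contains Thompson sampling with known or estimated variances. Within it, risk-neutrality is incompatible with minimax-optimal regret. We also show where the preference reverses. With many equally good actions, Thompson sampling allocates in proportion to variance. EXP3 and Tsallis-INF strictly prefer the riskier of two actions.
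\end{abstract}

\section{Introduction}

A lender learns about borrowers only by lending to them, and a platform learns about content only by showing it. When such decisions are delegated to a learning algorithm, its designer usually specifies one goal, a high expected reward. That goal says nothing about how to divide opportunities between options that are equally good on average. The division is left to the dynamics of learning, although it matters greatly to the borrowers and creators concerned.

\citet{haupt} showed that these dynamics can contain a preference. Their main theorem concerns $\varepsilon$-Greedy with vanishing exploration, which comes to choose a riskless action over a symmetric risky action of the same expectation. The result raises a broader question. Is risk aversion a defect of one crude heuristic in an extreme comparison, or does it come with learning itself?

Thompson sampling is a natural test. It chooses each action with the posterior probability that the action is best. It takes account of how noisy each estimate is, and it seems to leave no room for a bias against noise. Now let it choose between two actions that pay $N(0,1)$ and $N(0,4)$, and tell it both variances. We prove that it chooses the second action with limiting probability strictly below one half.

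Our main result, Theorem~\ref{thm:main}, shows that this has little to do with the details of Thompson sampling. Call an algorithm \emph{evidence-based} if the probability it gives to each of two leading actions depends only on the statistical evidence that this action is better, and on the share of choices it has received. This is a requirement of equal treatment. We show that every such algorithm that responds to evidence is strictly risk averse. The entire limit distribution of an action's share moves down as its relative variance rises. Neither action has to be riskless, and the rewards need not be symmetric or continuous. In this class, an algorithm can be risk-neutral only if it eventually ignores evidence of any fixed strength, which rules out minimax-optimal regret.

Two further theorems show that neither restriction in this statement can be dropped. The first concerns the number of leading actions. When many actions are equally good, Thompson sampling gives each a share proportional to its variance (Theorem~\ref{thm:many}). If the two actions in our example are each replicated many times, the noisy ones go from less than half of all choices to four fifths. The second concerns how evidence is measured. EXP3 and Tsallis-INF use importance-weighted sums in place of averages. With two actions they strictly prefer the riskier one, and we compute their limiting choice probabilities (Theorem~\ref{thm:iw}).

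\subsection*{Related literature}

The idea that adaptive sampling produces apparent risk aversion is known as the hot stove effect \citep{march,denrellmarch,denrell07}. This literature typically compares a risky alternative with a sure one. \citet{denrell24} proves that beliefs about one alternative are skewed under general two-period sampling policies. \citet{haupt} is closest to this paper. They find risk aversion among several risky actions in simulations, and they also observe in simulations that importance weighting makes $\varepsilon$-Greedy prefer risk. Theorems~\ref{thm:main} and~\ref{thm:iw} establish these two phenomena for classes of algorithms.

A second literature describes how bandit algorithms allocate when expectations are close. \citet{kalvit} show that UCB splits evenly at a tie, and \citet{fanucbv} analyze a variance-aware version. \citet{fanglynn} derive diffusion limits for Thompson sampling, and \citet{kuang} do so for continuous functions of counts and reward sums, a class that excludes EXP3. \citet{han} proves that the shares of any number of tied best actions under Thompson sampling converge to the invariant law of a stochastic differential equation. His model has a common noise level, so all tied actions have the same limit law. To our knowledge, the direction of the bias under unequal variances has not been determined for any of Thompson sampling, EXP3 and Tsallis-INF. \citet{chenlu} show that minimax-optimal regret forces allocations to be random. We show that, for evidence-based algorithms, it also forces them to be biased.

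Our proof uses two older ideas. \citet{robbins} found that, for two normal populations and location-invariant allocation, the score for the difference in means behaves as a Brownian motion when time is measured by information. We establish the limiting version that we need for non-normal rewards. Our coupling is a form of the order-mixing argument for monotone Markov processes \citep{dubins,hopenhayn,kamihigashi}. The key new observation is identity~\eqref{eq:square}, which shows that the dynamics of the shares are monotone in the variance ratio for every choice rule.

\subsection*{Outline}

Section~\ref{sec:model} defines risk preferences and the algorithms. Section~\ref{sec:averse} proves the main theorem, and Section~\ref{sec:neutral} draws its consequences for corrections. Section~\ref{sec:affine} proves the two reversals. Section~\ref{sec:examples} uses examples to examine the scope of the results. The appendix shows that the algorithms explore enough.

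\section{Model}\label{sec:model}

In each round $t=1,2,\dots$ an algorithm chooses an action $a_t$ from a finite set $A$ and receives a reward $r_t$. The $n$-th choice of $a$ pays $r_{a,n}$. These variables are independent, and those of action $a$ are identically distributed with expectation $\mu_a$ and variance $\sigma_a^2$. They are sub-Gaussian: for some $\nu$,
\[
\E\, e^{\lambda(r_{a,n}-\mu_a)}\le e^{\lambda^2\nu^2\sigma_a^2/2}\qquad\text{for all }\lambda\in\R,\ a\in A.
\]
The algorithm sees past actions and rewards. It may be told the variances, but not the expectations. We write $\pi_{at}$ for the conditional probability that $a_{t+1}=a$, given the first $t$ rounds.

Let $N_a(t)$ be the number of choices of $a$ in the first $t$ rounds, and let $\mu_a(t)$ be their average reward. Algorithms that use averages begin by trying every action a fixed number of times. Put
\[
z_a(t)=\sqrt{N_a(t)}\,\frac{\mu_a(t)-\mu_a}{\sigma_a},
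\]
with $z_a(t)=0$ if $\sigma_a=0$. The standard normal distribution function is $\Phi$, and $\bar\Phi=1-\Phi$.

\begin{definition}
A \emph{tie} is a problem in which exactly two actions, labeled $1$ and $2$, have the highest expectation, and $\sigma_1^2+\sigma_2^2>0$. An algorithm is \emph{risk averse} if, on every tie with $\sigma_1>\sigma_2$,
\[
\lim_{t\to\infty}\P[a_t=1]<\lim_{t\to\infty}\P[a_t=2].
\]
It is \emph{risk affine} if the reverse inequality holds on all such ties. It is \emph{risk-neutral} if the two limits agree on every tie.
\end{definition}

\citet{haupt} rank actions by second-order stochastic dominance. At equal expectations, a strictly dominant distribution has strictly smaller variance. On ties, our notion of risk aversion therefore implies theirs.

For a tie, define the relative variance, the $z$-statistic and the share of action $1$ by
\[
\rho=\frac{\sigma_1^2}{\sigma_1^2+\sigma_2^2},\qquad
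Z_t=\frac{\mu_1(t)-\mu_2(t)}{\sqrt{\sigma_1^2/N_1(t)+\sigma_2^2/N_2(t)}},\qquad
y_t=\frac{N_1(t)}{N_1(t)+N_2(t)}.
\]

\begin{definition}[Choice rule]
A \emph{choice rule} is a function $\varphi\colon\R\times(0,1)\to(0,1)$ such that
\begin{enumerate}
\item[(i)] $\varphi(z,y)+\varphi(-z,1-y)=1$;
\item[(ii)] $\varphi$ is nonincreasing in $y$;
\item[(iii)] $\varphi$ is continuous outside finitely many lines $\{z=\mathrm{const}\}$, and on each compact set it is bounded away from $0$ and $1$ and Lipschitz in $y$, uniformly in $z$.
\end{enumerate}
The rule is \emph{responsive} if $\varphi(z,\frac12)\ne\frac12$ for a set of $z$ of positive measure.
\end{definition}

\begin{definition}[Evidence-based algorithm]
An algorithm is \emph{evidence-based} with choice rule $\varphi$ if the following hold on every tie.
\begin{enumerate}
\item[(E1)] $\pi_{1t}-\varphi(Z_t,y_t)\to0$ and $\pi_{2t}-\varphi(-Z_t,1-y_t)\to0$ in probability.
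\item[(E2)] There are constants $R,C\ge1$ such that, almost surely for all large $t$, each $a\in\{1,2\}$ with $N_a(t)=\min\{N_1(t),N_2(t)\}$ has
$\pi_{at}\ge R^{-1}\exp(-C\max\{z_1(t)^2,z_2(t)^2\})$.
\end{enumerate}
\end{definition}

The leading example is the algorithm of \citet{thompson}.

\begin{definition}[Thompson sampling]
Let $\hat\sigma_a>0$ be computed from the observed rewards of $a$, and let it converge almost surely to $\sigma_a$ as their number grows. \emph{Thompson sampling} chooses the action with the largest
\[
\theta_a=\mu_a(t)+\frac{\hat\sigma_a}{\sqrt{N_a(t)}}\,\xi_a .
\]
The $\xi_a$ are drawn independently in each round. They are standard normal, or Student with degrees of freedom that are determined by $N_a(t)$ and tend to infinity with it. Multiplying every $\hat\sigma_a$ by a constant $c\ge1$ gives \emph{$c$-tempered} Thompson sampling.
\end{definition}

This covers known positive variances, plug-in estimates, and the Student posteriors used for normal rewards of unknown variance \citep{honda}. The next family does not use averages.

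\begin{definition}[Importance-weighted algorithm]
Let $A=\{1,2\}$, with rewards in $[0,1]$. Let $\psi\colon\R\to(0,1)$ be increasing, continuously differentiable and strictly concave on $[0,\infty)$, with $\psi(-x)=1-\psi(x)$. The \emph{importance-weighted algorithm} with link $\psi$ sets
\[
\pi_{1t}=\psi\Big(\frac{L_t}{\sqrt{t+1}}\Big),\qquad
L_t=\sum_{t'=1}^t(1-r_{t'})\Big(\frac{\1\{a_{t'}=2\}}{\pi_{2,t'-1}}-\frac{\1\{a_{t'}=1\}}{\pi_{1,t'-1}}\Big).
\]
\end{definition}

The loss-based form of EXP3 \citep{auer} with learning rate $\eta/\sqrt t$ has $\psi(x)=1/(1+e^{-\eta x})$. Tsallis-INF with importance-weighted losses \citep{zimmert} has $\psi^{-1}(p)$ proportional to $(1-p)^{-1/2}-p^{-1/2}$. Both links satisfy the definition.

\section{Risk aversion of evidence-based algorithms}\label{sec:averse}

\begin{theorem}\label{thm:main}
Consider an evidence-based algorithm with choice rule $\varphi$.
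\begin{enumerate}
\item[(a)] Suppose that $\varphi$ is responsive. There are $(0,1)$-valued random variables $Y_\rho$, $\rho\in[0,1]$, whose laws depend only on $\varphi$ and $\rho$, such that on every tie
\[
\frac{N_1(t)}t\Rightarrow Y_\rho,\qquad \P[a_t=1]\to\E Y_\rho,\qquad \P[a_t=2]\to1-\E Y_\rho .
\]
If $\rho>\rho'$, then $Y_\rho$ is strictly smaller than $Y_{\rho'}$ in first-order stochastic dominance. Moreover, $Y_{1-\rho}$ has the law of $1-Y_\rho$. In particular, the algorithm is risk averse.
\item[(b)] If $\varphi$ is not responsive, then $N_1(t)/t\to\frac12$ in probability on every tie, and the algorithm is risk-neutral.
\end{enumerate}
\end{theorem}

We comment on the conditions first. Condition (i) says that labels do not matter. Condition (ii) allows the algorithm to compensate an action that has been chosen less often. Condition (E1) is asymptotic, so it permits estimated variances, and (E2) prevents an action from being abandoned. Proposition~\ref{prop:examples} in the appendix verifies the conditions for several families and gives the following.

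\begin{corollary}
Thompson sampling is risk averse, at every level of tempering and with any number of inferior actions. So is $\varepsilon$-Greedy on two actions with constant $\varepsilon\in(0,1)$.
\end{corollary}

The theorem does not require $\varphi$ to increase in $z$. Even an algorithm that seeks out the action with the worse record is risk averse. The reason is as follows. Measure time by the information collected about $\mu_1-\mu_2$. On this clock, the $z$-statistic fluctuates in the same way for all algorithms and all variances. At equal shares, a draw from the riskier action advances the clock more, because that action accounts for more of the uncertainty. Spells in which the riskier action is favored therefore last fewer rounds.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a tie, and put $\rho_1=\rho$ and $\rho_2=1-\rho$. We pass to a scaling limit, describe it on the information clock, compare different values of $\rho$ on that clock, and return to calendar time.

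\medskip\noindent\emph{Step 1: Scaling limits.} For $a\in\{1,2\}$ and $u\ge0$, let
\[
n_a^T(u)=\frac{N_a(\lfloor Tu\rfloor)}T,\qquad
M_a^T(u)=\frac1{\sqrt{T(\sigma_1^2+\sigma_2^2)}}\sum_{n\le N_a(\lfloor Tu\rfloor)}(r_{a,n}-\mu_a).
\]
Each $M_a^T$ is a rescaled random walk that takes at most one step per round. By Donsker's theorem, every sequence $T\to\infty$ has a subsequence along which $(n^T,M^T)$ converges weakly to a continuous process $(n,M)$. Fix such a limit. By Skorokhod's representation, we may take the convergence to be almost sure and locally uniform.

The processes $M_a^T$, $(M_a^T)^2-\rho_an_a^T$ and $M_1^TM_2^T$ are martingales whose second moments at each $u$ are bounded in $T$. Hence $M_1,M_2$ are martingales in the filtration of $(n,M)$, with $\langle M_a\rangle=\rho_an_a$ and $\langle M_1,M_2\rangle=0$. By (E2) and Lemma~\ref{lem:explore} in the appendix, there are $C_0,c_0>0$ with
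\begin{equation}\label{eq:nostarve}
\P[\min_an_a(u)<\delta u]\le C_0\delta^{c_0}\qquad\text{for all }u>0,\ \delta\in(0,1).
\end{equation}
So, almost surely, both $n_a$ are positive on $(0,\infty)$ and unbounded. For $u>0$ define
\[
I=\Big(\frac{\rho_1}{n_1}+\frac{\rho_2}{n_2}\Big)^{-1},\qquad
Z=\sqrt I\,\Big(\frac{M_1}{n_1}-\frac{M_2}{n_2}\Big),\qquad
y=\frac{n_1}{n_1+n_2}.
\]
We call $I$ the \emph{information}. We have $(Z_{\lfloor Tu\rfloor},y_{\lfloor Tu\rfloor})\to(Z(u),y(u))$ locally uniformly on $(0,\infty)$.

The martingale $N_a(t)-\sum_{t'<t}\pi_{at'}$ has variance at most $t$. With (E1), this gives $n_1(u)+n_2(u)=u$ and, for $0<u_1<u_2$,
\begin{equation}\label{eq:prelimit}
\int_{u_1}^{u_2}\varphi(Z_{\lfloor Tu\rfloor},y_{\lfloor Tu\rfloor})\dd u\to n_1(u_2)-n_1(u_1)\quad\text{in probability}.
\end{equation}
By (iii), both derivatives $\mathrm dn_a/\mathrm du$ are then locally bounded away from zero. Thus $I$ is an increasing, locally bi-Lipschitz bijection of $(0,\infty)$. It\^o's formula gives $\mathrm d\langle Z\rangle=\mathrm dI/I$. By the occupation time formula, $Z$ spends zero Lebesgue time at the finitely many levels where $\varphi$ may be discontinuous. Dominated convergence in \eqref{eq:prelimit} now yields
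\begin{equation}\label{eq:flow}
\frac{\mathrm dn_1}{\mathrm du}=\varphi(Z,y)\quad\text{for almost all }u.
\end{equation}

We will use the following uniform bound.
\begin{enumerate}
\item[(T)] For each $\eta>0$ there is a compact $\Omega\subset\R\times(0,1)$ such that, for every $i_0>0$, with probability at least $1-\eta$ we have $(Z,y)\in\Omega$ whenever $I\in[i_0,2i_0]$.
\end{enumerate}
To see this, note that $\min_an_a(u)\le I(u)\le u$. By \eqref{eq:nostarve}, with probability at least $1-2C_0\delta^{c_0}$ we have $\min_an_a(i_0)\ge\delta i_0$ and $\min_an_a(2i_0/\delta)\ge2i_0$. On this event, $I(u)\in[i_0,2i_0]$ implies $u\in[i_0,2i_0/\delta]$. For such $u$,
\[
\min\{y,1-y\}\ge\delta^2/2,\qquad |Z|\le\sum_{a:\rho_a>0}\frac{|M_a|}{\sqrt{\rho_a\delta i_0}} .
\]
Doob's inequality bounds the supremum of the last sum in probability, uniformly in $i_0$. This proves (T).

\medskip\noindent\emph{Step 2: The share on the information clock.} Write $p=\varphi(z,y)$ and
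\[
x_\rho=\frac{\rho(1-y)}{\rho(1-y)+(1-\rho)y},\qquad
\Lambda_\rho=x_\rho\frac py+(1-x_\rho)\frac{1-p}{1-y}=1+\frac{(p-y)(x_\rho-y)}{y(1-y)} .
\]
Here $x_\rho$ is the fraction of $1/I$ that is due to action $1$. By \eqref{eq:flow}, $\mathrm dy/\mathrm d\log u=p-y$ and $\mathrm d\log I/\mathrm d\log u=\Lambda_\rho$. Let $(\bar Z_s,\bar y_s)$, $s\in\R$, be the value of $(Z,y)$ when $I=e^s$. Then
\begin{equation}\label{eq:ode}
\frac{\mathrm d\bar y_s}{\mathrm ds}=b_\rho(\bar Z_s,\bar y_s),\qquad b_\rho=\frac{p-y}{\Lambda_\rho}.
\end{equation}
The two clocks are related by
\begin{equation}\label{eq:clocks}
\log u=s+f(\bar y_s),\qquad f(y)=\log\Big(\frac\rho y+\frac{1-\rho}{1-y}\Big).
\end{equation}

Since $\Lambda_\rho\ge\min\{p,1-p\}$, the drift $b_\rho$ is locally bounded and locally Lipschitz in $y$. By (ii) and (iii), it points inward near $y=0$ and $y=1$, uniformly for bounded $z$. So, for each continuous path $\bar Z$ and each initial value, \eqref{eq:ode} has a unique solution for all later times. While $\bar Z$ stays in a bounded interval, solutions started in a compact subset of $(0,1)$ stay in a fixed compact subset.

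The weight $x_\rho$ is strictly increasing in $\rho$. For $\rho\ge\rho'$ we therefore have
\begin{equation}\label{eq:square}
b_{\rho'}-b_\rho=\frac{(p-y)^2\,(x_\rho-x_{\rho'})}{y(1-y)\,\Lambda_\rho\Lambda_{\rho'}}\ \ge\ 0 .
\end{equation}

\medskip\noindent\emph{Step 3: The $z$-statistic on the information clock.} We show that
\begin{equation}\label{eq:ou}
\mathrm d\bar Z_s=-\tfrac12\bar Z_s\dd s+\mathrm dW_s,
\end{equation}
where $W$ has Brownian increments in the filtration of $(\bar Z,\bar y)$. In this step, index all processes by $i=I$ and let a dot denote $\mathrm d/\mathrm di$. It suffices to show that $Q=\sqrt I\,Z$ has Brownian increments in the filtration of $(Q,y)$. If $\rho=1$, then $Q=M_1$ and $\langle Q\rangle=I$, so L\'evy's characterization applies. The case $\rho=0$ is symmetric.

Let $0<\rho<1$, and put
\[
w_a=n_a/\rho_a,\quad B_a=M_a/\rho_a,\quad w=w_1+w_2,\quad \alpha=w_1/w,\quad S=B_1+B_2 .
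\]
Then $\langle B_a\rangle=w_a$, $i=w_1w_2/w$ and $Q=B_1-\alpha S$. Differentiation gives
\[
(1-\alpha)^2\dot w_1+\alpha^2\dot w_2=1,\qquad
w\dot\alpha=(1-\alpha)\dot w_1-\alpha\dot w_2,\qquad
\dot w-w^2\dot\alpha^2=\dot w_1\dot w_2 ,
\]
where the third identity follows from the first two. By L\'evy's characterization,
\[
\mathrm dW_1=\alpha\sqrt{\dot w_2/\dot w_1}\dd B_1+(1-\alpha)\sqrt{\dot w_1/\dot w_2}\dd B_2,\qquad
\mathrm dW_2=(1-\alpha)\dd B_1-\alpha\dd B_2
\]
define independent Brownian motions. In terms of these,
\begin{equation}\label{eq:system}
\mathrm dS=\sqrt{\dot w_1\dot w_2}\dd W_1+w\dot\alpha\dd W_2,\qquad
\mathrm dQ=-\dot\alpha S\dd i+\mathrm dW_2 .
\end{equation}
Thus $Q$ has a drift in the full filtration. We show that the drift disappears for an observer who sees only $Q$ and $y$.

We use the conditionally Gaussian filter \citep[Theorems 11.1 and 12.1]{liptser}. Suppose that $\mathrm dS=g_1\dd W_1+g_2\dd W_2$ and $\mathrm dQ=hS\dd i+\mathrm dW_2$, with constant initial values, where $g_1,g_2,h$ are bounded nonanticipative functionals of $Q$. The filter states that the conditional mean $\hat S$ and variance $\Gamma$ of $S$, given the past of $Q$, satisfy
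\[
\mathrm d\hat S=(g_2+h\Gamma)\dd\beta,\qquad \dot\Gamma=g_1^2+g_2^2-(g_2+h\Gamma)^2,
\]
where $\mathrm d\beta=\mathrm dQ-h\hat S\dd i$ defines a Brownian motion in the filtration of $Q$.

Fix $i_0>0$ and condition on the full past at $i_0$. By \eqref{eq:ode}, $y$ is from then on a nonanticipative functional of $Q$. The quantities $w_a/i$, $\dot w_a$ and $i\dot\alpha$ are fixed functions of $(Z,y)$. For instance, $\dot w_1=pe^{f(y)}/(\rho\Lambda_\rho)$. They are bounded on compact sets, and there $\dot w_a$ is also bounded away from zero. The filter therefore applies to \eqref{eq:system} on any finite interval, if we set the coefficients $g_1,g_2,h$ to zero once $(Z,y)$ leaves a compact set. Let these sets exhaust $\R\times(0,1)$. With $G=w-\Gamma$, we obtain
\[
\mathrm dQ=\mathrm d\beta-\dot\alpha\hat S\dd i,\qquad
\mathrm d\hat S=G\dot\alpha\dd\beta,\qquad
\dot G=G^2\dot\alpha^2,
\]
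where $\hat S(i_0)=S(i_0)$ and $G(i_0)=w(i_0)$. It follows that $\langle\hat S\rangle=G-G(i_0)$ and
\[
\frac1{G(i)}-\frac1{w(i)}=\int_{i_0}^i\Big(\frac{\dot w}{w^2}-\dot\alpha^2\Big)=\int_{i_0}^i\frac{\dot w_1\dot w_2}{w^2}.
\]
On the event in (T), the last integral over $[i_0,2i_0]$ is at least $c/i_0$, where $c>0$ does not depend on $i_0$. As $G$ is nondecreasing, $G\le i_0/c$ at all times on this event.

Now let $i_0\to0$. Then $S(i_0)\to0$ and $\langle\hat S\rangle_\infty\to0$ in probability, so $\sup|\hat S|\to0$ in probability. On any fixed interval $[i_1,i_2]\subset(0,\infty)$, the process $Q-Q(i_1)$ is therefore the uniform limit in probability of $\beta-\beta(i_1)$. For each $i_0<i_1$, the latter is a Brownian motion independent of the path of $(Q,y)$ up to $i_1$. The same holds for the limit, which proves \eqref{eq:ou}.

\medskip\noindent\emph{Step 4: Comparison.} Let $\varphi$ be responsive. Call $(\bar Z_s,\bar y_s)_{s\in\R}$ a \emph{$\rho$-path} if it satisfies \eqref{eq:ode} and \eqref{eq:ou} and its one-time laws are tight in $\R\times(0,1)$. Every scaling limit gives a $\rho$-path, by Steps 1--3. A $\rho$-path is strong Markov, with transition probabilities determined by $\varphi$ and $\rho$.

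Take a $\rho$-path and an independent $\rho'$-path $(\bar Z',\bar y')$, where $\rho\ge\rho'$. Say that they \emph{meet} at $s$ if $\bar Z_s=\bar Z'_s$ and $\bar y_s\le\bar y'_s$. We first show that for every compact $\Omega$ there are $H,q>0$ such that, from any two states in $\Omega$, the paths meet within time $H$ with probability at least $q$.

By responsiveness and (i), there is a continuity point $(z^*,\frac12)$ with $\varphi(z^*,\frac12)>\frac12$, and $z^*\ne0$. By (ii), there is $\gamma\in(0,|z^*|)$ with $\gamma<\frac12$ such that
\begin{equation}\label{eq:push}
\varphi(z,y)\ge y+\gamma\qquad\text{whenever }|z-z^*|\le\gamma\text{ and }y\le\tfrac12+\gamma .
\end{equation}
Prescribe piecewise linear routes as follows. In unit time, move $\bar Z'$ to $z^*$ and $\bar Z$ to $-z^*$. Hold them there for a long time. Then exchange their positions in a short time. Suppose that both processes stay within $\gamma$ of these routes. The shares then stay in a fixed compact interval, so their speeds are bounded. By \eqref{eq:push} and its mirror image under (i), a sufficiently long holding phase ends with $\bar y'\ge\frac12+\gamma$ and $\bar y\le\frac12-\gamma$. If the exchange is short enough, neither share moves by more than $\gamma$ during it. Since $\bar Z-\bar Z'$ changes sign during the exchange, the paths meet. By Girsanov's theorem, the probability of following the routes is bounded below uniformly on $\Omega$. This gives $H$ and $q$.

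Given $\eta>0$, choose $\Omega$ so that each path lies in $\Omega$ at each fixed time with probability at least $1-\eta$. By Fatou's lemma, with probability at least $1-2\eta$ both paths lie in $\Omega$ at infinitely many of the times $-H,-2H,\dots$. So, for any $j$ and all large $m$, this happens at $j$ or more of the times $-mH,\dots,-H$ with probability at least $1-3\eta$. Apply the Markov property at the first $j$ of these times. The probability of no meeting in $[-mH,0]$ is then at most $3\eta+(1-q)^j$. Hence it tends to zero as $m\to\infty$.

From the first meeting after $-mH$ onward, drive the second path by $\bar Z$ in place of $\bar Z'$. This does not change its law. By \eqref{eq:square} and the comparison theorem for scalar differential equations, the order $\bar y\le\bar y'$ persists. Letting $m\to\infty$ gives
\begin{equation}\label{eq:order}
\P[\bar Z_0\in D,\ \bar y_0>c]\le\P[\bar Z'_0\in D,\ \bar y'_0>c]\qquad\text{for all Borel }D\text{ and all }c.
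\end{equation}
For $\rho=\rho'$ we can exchange the two paths, so all $\rho$-paths have the same law at time $0$. Time shifts of $\rho$-paths are $\rho$-paths. It follows that the $\rho$-path is unique in law and stationary. Let $Y_\rho$ have the law of $\bar y_0$. By \eqref{eq:order}, $Y_\rho$ is stochastically nonincreasing in $\rho$. By (i), $(-\bar Z,1-\bar y)$ is a $(1-\rho)$-path, so $Y_{1-\rho}$ has the law of $1-Y_\rho$.

For strictness, suppose that $\rho>\rho'$ and that $Y_\rho$ and $Y_{\rho'}$ have the same law. Adding \eqref{eq:order} for $D$ and its complement shows that both inequalities are equalities. The two stationary laws therefore coincide. Start both equations from a common state with this law, and drive them by the same $\bar Z$. For each $s\ge0$ we have $\bar y_s\le\bar y'_s$, and the two sides have the same law. So the solutions coincide almost surely. By \eqref{eq:square}, $\varphi(\bar Z_s,\bar y_s)=\bar y_s$ for almost all $s\ge0$, and by \eqref{eq:ode} the share is constant. But $\bar Z$ spends positive time near both $z^*$ and $-z^*$. This contradicts \eqref{eq:push} if the constant is at most $\frac12$, and its mirror image otherwise.

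\medskip\noindent\emph{Step 5: Calendar time.} By \eqref{eq:clocks}, shifting the $\rho$-path in $s$ shifts the process $\tau\mapsto(Z(e^\tau),y(e^\tau))$ by the same amount. This process is therefore stationary too. Let $g$ be continuous with compact support in $(0,1)$. Changing variables by \eqref{eq:clocks},
\[
\int_{f(\bar y_0)}^{m+f(\bar y_m)}g(y(e^\tau))\dd\tau=\int_0^mg(\bar y_s)\dd s+\int_{\bar y_0}^{\bar y_m}g(v)f'(v)\dd v .
\]
The last term is bounded, and $f(\bar y_m)$ is tight. Hence
\[
\frac1m\int_0^mg(y(e^\tau))\dd\tau-\frac1m\int_0^mg(\bar y_s)\dd s\to0
\]
in probability, and also in mean because the difference is bounded. Stationarity gives $\E g(y(1))=\E g(\bar y_0)$. So $n_1(1)=y(1)$ has the law of $Y_\rho$.

By stationarity and Step 1, $(Z(1),y(1))$ is almost surely a continuity point of $\varphi$. Along our subsequence, (E1) and \eqref{eq:flow} give
\[
\P[a_{T+1}=1]\to\E\varphi(Z(1),y(1))=\int_0^1\E\varphi(Z(u),y(u))\dd u=\E n_1(1)=\E Y_\rho .
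\]
These limits do not depend on the subsequence, so they hold along the full sequence. By (E1), $\P[a_t\in\{1,2\}]\to1$. Finally, if $\rho>\frac12$, then $\E Y_\rho<\E Y_{1-\rho}=1-\E Y_\rho$. This proves (a).

For (b), continuity gives $\varphi(z,\frac12)=\frac12$ for all but finitely many $z$. By (ii) and \eqref{eq:flow}, $|n_1(u)-u/2|$ is nonincreasing, so $n_1(u)=n_2(u)=u/2$. The martingales $M_a$ then have deterministic brackets, and $Z(1)$ is standard normal. Hence $\P[a_t=1]\to\E\varphi(Z(1),\frac12)=\frac12$, and likewise for action $2$.
\end{proof}

\section{The cost of risk-neutrality}\label{sec:neutral}

Theorem~\ref{thm:main} rules out several natural corrections. A designer might put a floor under choice probabilities, flatten the posterior by a fixed factor, or tilt choices toward the action with the smaller share. As long as the result is evidence-based and responsive, it remains risk averse. Giving up responsiveness has a cost in regret, which is $\sum_a(\max_b\mu_b-\mu_a)\,\E N_a(T)$ at horizon $T$.

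\begin{corollary}\label{cor:regret}
Suppose that an evidence-based algorithm has regret at most $C\sqrt T$ for all $T$, on all problems with unit-variance normal rewards and expectations in $[-1,1]$. Then it is risk averse.
\end{corollary}

\begin{proof}
We use a change of measure, as in \citet{chenlu}. Let $\mu_1=\mu_2=0$, and give all other actions expectation $-1$. If the rule is not responsive, then $N_2(T)/T\to\frac12$ in probability. By contiguity, this also holds when $\mu_1=3C/\sqrt T$. The regret is then at least $(\frac32+o(1))C\sqrt T$, a contradiction. So the rule is responsive, and Theorem~\ref{thm:main}(a) applies.
\end{proof}

The optimistic correction of \citet{haupt} has the effect described in part (b). Its bonus outgrows the standard error, so evidence of fixed strength eventually stops mattering.

A responsive algorithm can be made neutral by treating the actions differently. If the variances are known, add independent centered normal noise to the rewards so that all variances are equal, and pass the perturbed rewards to the algorithm. It then faces $\rho=\frac12$, and $\E Y_{1/2}=\frac12$. Since the limit law depends only on $\rho$, no other feature of the distributions has to be matched.

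\section{Risk affinity}\label{sec:affine}

\subsection{Thompson sampling with many actions}

\begin{theorem}\label{thm:many}
Fix $\nu$ and $0<\sigma_-\le\sigma_+$. There are numbers $e_K\to0$ with the following property. On every problem with $K$ actions of equal expectation and all $\sigma_a\in[\sigma_-,\sigma_+]$, Thompson sampling satisfies
\[
\limsup_{T\to\infty}\ \E\sum_{a\in A}\Big|\frac{N_a(T)}T-\frac{\sigma_a^2}{\sum_b\sigma_b^2}\Big|\le e_K .
\]
\end{theorem}

Among many actions, the winning draw lies about $\sqrt{2\log K}$ standard errors above its sample mean. Small differences in standard errors then matter more than differences in sample means. The algorithm equalizes standard errors, which requires sample sizes proportional to variances.

\begin{proof}
Let $\mu$ be the common expectation, and fix $\eta\in(0,1)$. We write $o(1)$ for quantities that vanish as first $T\to\infty$ and then $K\to\infty$, where the second limit is uniform over the problems considered. Every action is chosen infinitely often, as shown in the proof of Proposition~\ref{prop:examples}. So, for fixed $K$, $\hat\sigma_a\to\sigma_a$ and the laws of the $\xi_a$ converge to the standard normal law, almost surely.

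We first bound the counts from below. Let $b$ have the smallest count at time $t$, and put $z=\max_a|z_a(t)|$ and $r=\sqrt{2\log(4K)}$. For large $t$, all ratios $\hat\sigma_a/\sigma_a$ lie in $[\frac12,2]$, and $\max_{a\ne b}\xi_a\le r$ has probability at least $\frac12$. On that event, $\theta_a-\mu\le\sigma_+(z+2r)/\sqrt{N_b(t)}$ for all $a\ne b$. Action $b$ then wins if
\[
\xi_b>2z+2(\sigma_+/\sigma_-)(z+2r).
\]
By \eqref{eq:tail} in the appendix, $\pi_{bt}\ge K^{-C}e^{-Cz^2}$ for a constant $C$ that depends only on $\sigma_+/\sigma_-$. Apply Lemma~\ref{lem:explore} at time $\lfloor\eta T\rfloor$. It gives a constant $C'$ such that, with probability $1-o(1)$, all counts exceed $\eta K^{-C'}T$ from that time on.

Put $\kappa=(\log K)^{1/4}$. The sample sizes between $\eta K^{-C'}T$ and $T$ lie in $O(\log K)$ dyadic blocks. By \eqref{eq:block} in the appendix, a given action has $|z_a|>\kappa$ at one of these sample sizes with probability at most $O(\log K)e^{-\kappa^2/(4\nu^2)}=o(1)$. By Markov's inequality, with probability $1-o(1)$, all but $o(1)K$ actions have $|z_a(t)|\le\kappa$ throughout $\eta T\le t\le T$.

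Define the target counts $m_a=T\sigma_a^2/\sum_b\sigma_b^2$. The standard error $h=\sigma_a/\sqrt{m_a}$ is the same for all $a$. At time $t\le T$, call $a$ \emph{light} if $N_a(t)\le(1+\eta)m_a$, and \emph{heavy} if $N_a(t)>(1+2\eta)m_a$. The targets of the actions that are not light sum to at most $T/(1+\eta)$. So at least $\eta K\sigma_-^2/(2\sigma_+^2)$ actions are light.

Consider a time $t\in[\eta T,T]$. With probability $1-o(1)$, at least half of the light actions have $|z_a(t)|\le\kappa$. The largest $\xi_a$ among a fixed positive fraction of the actions is $(1+o(1))\sqrt{2\log K}$ with probability $1-o(1)$, and $\kappa=o(\sqrt{\log K})$. Therefore, with probability $1-o(1)$,
\[
\max_{a\text{ light}}(\theta_a-\mu)\ge(1-o(1))\frac{h\sqrt{2\log K}}{\sqrt{1+\eta}},\qquad
\max_{\substack{a\text{ heavy}\\|z_a(t)|\le\kappa}}(\theta_a-\mu)\le(1+o(1))\frac{h\sqrt{2\log K}}{\sqrt{1+2\eta}} .
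\]
These bounds are uniform in $t$. Hence heavy actions with $|z_a|\le\kappa$ are chosen at most $(\eta+o(1))T$ times in expectation.

It remains to count choices made while $|z_a|>\kappa$. Let $\Sigma_{a,n}=\sum_{j\le n}(r_{a,j}-\mu)/\sigma_a$. Each such choice of $a$ occurs at a different count $n$, and this count satisfies $n<\Sigma_{a,n}^2/\kappa^2$. The number of these choices is thus at most $\max_{t\le T}\Sigma_{a,N_a(t)}^2/\kappa^2$. By Doob's inequality, its expectation is at most $4\E N_a(T)/\kappa^2$. The sum over $a$ is $4T/\kappa^2=o(1)T$.

Altogether, heavy actions are chosen at most $(\eta+o(1))T$ times in expectation. Since the counts and the targets both sum to $T$,
\[
\E\sum_a|N_a(T)-m_a|=2\,\E\sum_a(N_a(T)-m_a)^+\le2\big(2\eta T+K+(\eta+o(1))T\big).
\]
Divide by $T$. As $\eta$ was arbitrary, the theorem follows.
\end{proof}

\subsection{Importance weighting}

\begin{theorem}\label{thm:iw}
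Consider an importance-weighted algorithm on a tie with common expectation $\mu$. Put
\[
m_a=(1-\mu)^2+\sigma_a^2,\qquad v(x)=\frac{m_1}{\psi(x)}+\frac{m_2}{1-\psi(x)},\qquad h(x)=\int_0^x\frac{u}{v(u)}\dd u .
\]
Then
\[
\lim_{t\to\infty}\P[a_t=1]=\frac{\int_\R\psi(x)\,v(x)^{-1}e^{-h(x)}\dd x}{\int_\R v(x)^{-1}e^{-h(x)}\dd x},
\]
and this limit exceeds $\frac12$ if $\sigma_1>\sigma_2$. In particular, EXP3 and Tsallis-INF on two actions are risk affine.
\end{theorem}

Importance weights magnify the noise of an action that is out of favor. Spells in which the riskier action is out of favor are now the ones that end quickly.

\begin{proof}
On a tie, $L_t$ is a martingale. Its next increment has conditional variance $v(X_t)$, where $X_t=L_t/\sqrt{t+1}$.

We first show that $(X_t)$ is tight. Let $H_c(l)=|l|$ for $|l|\ge c$, and $H_c(l)=(l^2+c^2)/(2c)$ otherwise. Then $H_c(l)\ge|l|$, the derivative in $l$ is $1/c$-Lipschitz, and $0\le\partial_cH_c\le\frac12$. Take $c=\sqrt{t+1}$. If $|L_t|\le3c$, the conditional mean of $H_c(L_{t+1})-H_c(L_t)$ is at most $\max_{|x|\le3}v(x)/(2c)$. If $L_t>3c$, then $\pi_{1t}\ge\frac12$, so $L_{t+1}\ge L_t-2>c$. The function $H_c$ is linear in this range, and the conditional mean is zero. The case $L_t<-3c$ is symmetric. Summing over rounds and accounting for the growth of $c$ gives $\E|L_t|\le\E H_{\sqrt{t+1}}(L_t)=O(\sqrt t)$.

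While $X_t$ stays in a bounded set, its increments are $O(t^{-1/2})$. Their conditional mean is $-X_t/(2t)+O(t^{-2})$, and their conditional variance is $v(X_t)/t+O(t^{-2})$. In logarithmic time, these are the characteristics of
\begin{equation}\label{eq:diffusion}
\mathrm dX=-\tfrac12X\dd\tau+\sqrt{v(X)}\dd W .
\end{equation}
The coefficients are locally Lipschitz, and $v$ is bounded away from zero. The scale density is $e^h\ge1$, so the diffusion is nonexplosive and recurrent. Its speed density is proportional to $v^{-1}e^{-h}$. This is integrable, since it is at most $|h'|e^{-h}$ for $|x|\ge1$. From every starting point, the diffusion therefore converges in law to the distribution $\lambda$ with density proportional to $v^{-1}e^{-h}$ \citep[Chapter 23]{kallenberg}. Solutions are monotone in their starting point, so the convergence of distribution functions is uniform over compact sets of starting points.

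Suppose that $X_T$ converges in law along a subsequence, and fix $\tau_0>0$. By tightness, $X_{\lfloor Te^{-\tau_0}\rfloor}$ converges along a further subsequence. The diffusion approximation theorem \citep[Theorem 7.4.1]{ethier} gives convergence of the process when initial laws converge, jumps vanish and characteristics converge up to exit from bounded sets, and the limiting martingale problem is well posed. We have checked these conditions. So the limit law of $X_T$ is obtained by running \eqref{eq:diffusion} for time $\tau_0$ from an initial law in a tight family that does not depend on $\tau_0$. Letting $\tau_0\to\infty$ identifies this law as $\lambda$. Since $\P[a_{t+1}=1]=\E\psi(X_t)$, the formula follows.

Now let $\sigma_1>\sigma_2$. For $x>0$,
\[
v(-x)-v(x)=(m_1-m_2)\Big(\frac1{1-\psi(x)}-\frac1{\psi(x)}\Big)>0 .
\]
Hence $h(x)>h(-x)$, and $D(x)=e^{-h(-x)}-e^{-h(x)}$ is positive. By strict concavity, $g(x)=(\psi(x)-\frac12)/x$ decreases strictly from $\psi'(0)$ to $0$ on $(0,\infty)$. Using the symmetry of $\psi$ and integrating by parts,
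\[
\int_\R\big(\psi-\tfrac12\big)v^{-1}e^{-h}\dd x=\int_0^\infty g\dd D=-\int_0^\infty D\dd g>0 .\qedhere
\]
\end{proof}

\section{Examples}\label{sec:examples}

\paragraph{On the number of best actions in Theorem~\ref{thm:main}} The theorem already fails with three best actions. Let actions $1$ and $2$ be identical and risky, and let action $3$ be riskless with the same expectation. Under $c$-tempered Thompson sampling, each action eventually has probability at least $\bar\Phi(2\max_a|z_a(t)|)^3$, as in the proof of Proposition~\ref{prop:examples}. By Lemma~\ref{lem:explore} and Doob's inequality, $t/N_a(t)$ and $z_a(t)$ are asymptotically tight, with bounds that do not depend on $c$. For fixed $c$, we have $\hat\sigma_3\to0$, so
\[
\pi_{3t}-\Phi(-z_1(t)/c)\,\Phi(-z_2(t)/c)\to0\quad\text{in probability}.
\]
For large $c$, the long-run probability of the riskless action is thus close to $\frac14$, and that of each risky action is close to $\frac38$.

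\paragraph{On the size of the bias} Let action $2$ be riskless, and let $\varphi$ be responsive and independent of $y$. Then $I=n_1$, and \eqref{eq:flow} shows that $1/Y_1$ has the law of $\int_0^1\mathrm di/\varphi(Q(i)/\sqrt i)$ for a standard Brownian motion $Q$. For $\varepsilon$-Greedy, L\'evy's arcsine law gives $\E Y_1=\frac12\sqrt{\varepsilon(2-\varepsilon)}$, which is about $0.22$ at $\varepsilon=0.1$. By Theorem~\ref{thm:main}, whenever $\sigma_1>\sigma_2>0$, the riskier action's limiting probability lies strictly between this number and $\frac12$.

\paragraph{On unequal expectations} Exact ties are not needed for the bias to last. Take a responsive evidence-based algorithm and a tie in which action $1$ has normal rewards and $\sigma_1>\sigma_2$. Put $d=\frac12-\E Y_\rho>0$, and choose $t_0$ such that $\P[a_t=2]-\P[a_t=1]>d$ for all $t\ge t_0$. Now raise $\mu_1$ by $\Delta$. By Pinsker's inequality, the law of the first $t$ rounds changes by at most $\Delta\sqrt t/(2\sigma_1)$ in total variation. The strictly better action is therefore chosen with lower probability in every round from $t_0$ to $(d\sigma_1/\Delta)^2$.

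\paragraph{Cases not covered} Theorem~\ref{thm:main} does not cover vanishing-exploration $\varepsilon$-Greedy, whose limiting rule takes the values $0$ and $1$. It also does not cover Thompson sampling with a misspecified common variance. We do not know the number of best actions at which untempered Thompson sampling reverses its preference, or whether Theorem~\ref{thm:iw} extends beyond two actions.

\appendix
\section{Exploration analysis of algorithms}

Let $\Sigma_{a,n}=\sum_{j\le n}(r_{a,j}-\mu_a)/\sigma_a$, with $\Sigma_{a,n}=0$ if $\sigma_a=0$. The sub-Gaussian maximal inequality gives
\begin{equation}\label{eq:block}
\P\big[\,|\Sigma_{a,n}|>x\sqrt n\text{ for some }n\in(m/2,m]\,\big]\le2e^{-x^2/(4\nu^2)} .
\end{equation}
If $\xi$ is standard normal or Student, then for an absolute constant $c>0$,
\begin{equation}\label{eq:tail}
\P[\xi>x]\ge\bar\Phi(x)\ge ce^{-x^2}\qquad\text{for }x\ge0 .
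\end{equation}
The first inequality in \eqref{eq:tail} is Jensen's inequality for the convex function $w\mapsto\bar\Phi(x\sqrt w)$.

\begin{lemma}\label{lem:explore}
Let $A_0$ be a set of $k$ actions, and let $R,C\ge1$. Suppose that, almost surely for all large $t$, every action $b\in A_0$ with the smallest count in $A_0$ has
\[
\pi_{bt}\ge R^{-1}\exp\big(-C\max_{a\in A_0}z_a(t)^2\big).
\]
Then there are $C_1,c_1>0$, depending only on $C$ and $\nu$, such that for all $\delta\in(0,1)$,
\[
\limsup_{T\to\infty}\P\big[\min_{a\in A_0}N_a(T)\le\delta T\big]\le C_1kR\,\delta^{c_1}.
\]
\end{lemma}

\begin{proof}
For $j\ge0$, call $(2^{-j-1}T,2^{-j}T]$ block $j$. Let $\lambda\ge1$. By \eqref{eq:block}, outside an event of probability at most $4k/\lambda$,
\begin{equation}\label{eq:good}
\Sigma_{a,n}^2/n\le4\nu^2\log\big(\lambda(j+1)^2\big)\quad\text{for all }a\in A_0,\ j\ge0\text{ and }n\text{ in block }j.
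\end{equation}
Put $\gamma=4C\nu^2$ and $q_j=R^{-1}(\lambda(j+1)^2)^{-\gamma}$. Say that a time $t<T$ has \emph{type $j$} if the smallest count in $A_0$ lies in block $j$, and the actions in $A_0$ with this count have total probability at least $q_j$. Actions in $A_0$ are chosen at most $k2^{-j}T$ times while their own count lies in block $j$. So the expected number of times of type $j$ is at most $k2^{-j}T/q_j$.

Choose $J$ with $2^{-J-1}<\delta\le2^{-J}$. With probability tending to one, the lower bound on $\pi_{bt}$ holds for all $t\ge T/2$. Suppose that it does, that \eqref{eq:good} holds, and that $\min_{A_0}N_a(T)\le\delta T$. At each $t\in[T/2,T)$, the smallest count then lies in a block $j\ge J$, and the other counts lie in blocks with index at most $j$. Hence $t$ has type $j$. By Markov's inequality, the limit superior in the lemma is at most
\[
\frac{4k}\lambda+2kR\lambda^\gamma\sum_{j\ge J}2^{-j}(j+1)^{2\gamma}\le\frac{4k}\lambda+C_2kR\lambda^\gamma\sqrt\delta,
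\]
where $C_2$ depends only on $\gamma$. Take $\lambda=\delta^{-1/(4\gamma)}$.
\end{proof}

\begin{proposition}\label{prop:examples}
The following algorithms are evidence-based.
\begin{enumerate}
\item[(a)] $\varepsilon$-Greedy on two actions with constant $\varepsilon\in(0,1)$, which chooses uniformly with probability $\varepsilon$ and otherwise uniformly among the actions with the highest average. Its rule is $\varphi(z,y)=\frac12+\frac{1-\varepsilon}2\operatorname{sgn}z$.
\item[(b)] $c$-tempered Thompson sampling on any finite action set, including the case $c=1$. Its rule is $\varphi(z,y)=\Phi(z/c)$.
\item[(c)] On two actions, the algorithm $\pi_{1t}=\varphi(\hat Z_t,y_t)$. Here $\hat Z_t$ is $Z_t$ with each $\sigma_a$ replaced by $\hat\sigma_a$, and $\varphi$ is any continuous choice rule with $\varphi(z,\frac12)\ge R^{-1}e^{-Cz^2}$ for some $R,C$.
\end{enumerate}
\end{proposition}

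Part (c) includes logit choice in the $z$-statistic, Thompson sampling with clipped probabilities, and the rebalancing coin of \citet{huzhang} with target $\Phi(\hat Z_t)$.

\begin{proof}
Part (a) is immediate.

For (b), we first show that, on any problem, every action is chosen infinitely often. Each $\mu_a(t)$ and $\hat\sigma_a$ converges almost surely, whether or not $a$ is chosen infinitely often. The conditional laws of the $\theta_a$ are therefore tight along almost every history. If $b$ were chosen only finitely often, $\theta_b$ would eventually have a fixed law with full support, and $\pi_{bt}$ would stay bounded away from zero. This contradicts the conditional Borel--Cantelli lemma.

Consequently, the conditional law of each $\theta_a$ concentrates at $\mu_a$. On a tie, the conditional probability that an inferior action has $\theta_a\ge\min\{\theta_1,\theta_2,\mu_1\}$ thus tends to zero almost surely. Let $z=\max\{|z_1(t)|,|z_2(t)|\}$. Eventually $\hat\sigma_a\ge\sigma_a/2$. For $a\in\{1,2\}$, each of the events $\theta_a>\mu_1$ and $\theta_a<\mu_1$ then has conditional probability at least $\bar\Phi(2z)$. Hence $\pi_{at}\ge\frac12\bar\Phi(2z)^2$ for large $t$, and \eqref{eq:tail} gives (E2).

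By Lemma~\ref{lem:explore}, $y_t$ is tight in $(0,1)$. Therefore
\begin{equation}\label{eq:ratio}
\frac{\hat\sigma_1^2/N_1(t)+\hat\sigma_2^2/N_2(t)}{\sigma_1^2/N_1(t)+\sigma_2^2/N_2(t)}\to1\quad\text{in probability},
\end{equation}
even if one variance is zero. The laws of the $\xi_a$ converge to the standard normal law in total variation. So the conditional probability of $\theta_1>\theta_2$ differs from $\Phi(Z_t/c)$ by a term that vanishes in probability. This gives (E1).

For (c), conditions (i) and (ii) show that the less-sampled action has probability at least $R^{-1}e^{-C\hat Z_t^2}$. If an action were chosen only finitely often, $\hat Z_t$ would stay bounded, again contradicting the conditional Borel--Cantelli lemma. So both estimates are consistent, and eventually $|\hat Z_t|\le2|Z_t|\le2(|z_1(t)|+|z_2(t)|)$. This gives (E2). Lemma~\ref{lem:explore} and Doob's inequality make $(Z_t,y_t)$ tight in $\R\times(0,1)$. Now \eqref{eq:ratio} and the continuity of $\varphi$ give (E1).
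\end{proof}

\end{document}
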